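\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts, amsmath, amsthm, mathrsfs}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\def\E{{\rm E}}
\def\P{{\rm P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bX}{\boldsymbol{X}}

\begin{document}

\title{Asymptotic Exchangeability of Hill's Prediction Model via a P\'olya Urn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Bissiri, Holmes and Walker that Hill's $A_n$ prediction model generates an asymptotically exchangeable sequence. The intervals formed by the first $m$ observations are visited by the later ones according to a P\'olya urn. Except with probability $1/(m+1)$, the interval visited determines on which side of a given threshold an observation falls. The theorem follows directly from these two facts, with no martingale, moment or compactness argument. The proof provides an explicit error bound, and it holds on the whole real line however the points are placed within the intervals.
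\end{abstract}

\section{Introduction}

A posterior distribution can be obtained without a prior by simulating the part of the population which has not been observed. Starting from data $x_{1:n}$, one draws $X_{n+1},X_{n+2},\ldots$ from successive predictive distributions and evaluates the statistic of interest on the completed sequence; see \cite{Fong2023}. The standard example is the P\'olya urn of \cite{Blackwell1973}, which leads to the Bayesian bootstrap of \cite{Rubin1981}. Its draws are exchangeable, but when the urn holds only the data they can only repeat observed values.

The rule of \cite{Hill68} does create new values. It gives the same probability to each of the $m+1$ intervals into which the first $m$ points divide the sample space. \cite{BHW2026} use this rule on $[0,1]$, with a uniform draw from the selected interval, and their main theorem is that the resulting sequence is asymptotically exchangeable. They apply the almost supermartingale theorem of \cite{Robbins71} to each empirical moment. Tightness and the uniqueness of the moment problem then produce a random limit for the empirical measures. This limit is transferred to the predictive distributions, and Lemma 8.2 of \cite{Aldous85} completes the argument.

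We know of no other proof. \cite{Dreassi2026} discuss the model with arbitrary nonatomic distributions within the intervals, and mention its asymptotic exchangeability, quoting the above result for the uniform case. The general criteria of \cite{Battiston2026} and \cite{Leisen2026} also proceed through convergence of the predictive distributions to a random measure.

Our proof needs no random limit. We stop at time $m$ and record only which of the $m+1$ current intervals each later point falls in. This record is exactly exchangeable, and it determines the joint distribution function of any $k$ later points to within $k/(m+1)$. Hence these distribution functions form a Cauchy sequence with a symmetric limit.

The ingredients are classical. That independent uniform ranks give rise to a P\'olya urn is well known; see \cite{Gnedin2026} for a recent account and its history. Bounding the probability of an event from below and above, using only the intervals in which future points fall, is the basic device of nonparametric predictive inference; see \cite{Augustin2004} and \cite{Coolen2018}. The uniform model is also an interval splitting scheme, for which almost sure convergence of the empirical distribution has long been known; see \cite{Peyriere1979} and \cite{Brennan1986}. Our contribution is to apply the bounds at every time $m$, which turns them into a complete proof.

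Section 2 fixes the terminology. Section 3 proves the theorem and then, as a supplement, recovers the almost sure limits. Section 4 treats the copula extensions, section 5 contains two illustrations and section 6 a discussion.

\section{The framework}

The data are fixed numbers, and we put $X_i=x_i$ for $i\le n$. The sequence $(X_i)$ is {\sl asymptotically exchangeable} if there is an exchangeable sequence $(Z_i)$ with
\[
(X_{m+1},X_{m+2},\ldots)\to(Z_1,Z_2,\ldots)
\]
in distribution as $m\to\infty$. The de Finetti measure of $(Z_i)$ then serves as the posterior.

Convergence in distribution in $\BR^\infty$ is the same as convergence of the finite dimensional distributions \citep[Example 2.4]{Billingsley99}. Beyond this, the proof of the main theorem uses only Kolmogorov's extension theorem and the fact that a uniform limit of distribution functions on $\BR^k$ is a distribution function.

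\section{Hill's prediction model}

Let the data lie between endpoints $a$ and $b$, which may be infinite. For $m\ge n$, write $X^m_{(1)}\le\cdots\le X^m_{(m)}$ for the ordered values of $X_{1:m}$, put $X^m_{(0)}=a$ and $X^m_{(m+1)}=b$, and let
\[
I^m_j=\big[X^m_{(j)},X^m_{(j+1)}\big]\cap\BR,\qquad j=0,\ldots,m.
\]
At each step an index $J_{m+1}$ is selected and the new point is placed in the corresponding interval. With $(\G_m)$ a filtration to which the points and the indices are adapted, our only assumption is that, for $m\ge n$,
\begin{equation}\label{eq:hill}
\P(J_{m+1}=j\mid\G_m)=\frac1{m+1}\quad(j=0,\ldots,m),\qquad X_{m+1}\in I^m_{J_{m+1}}.
\end{equation}
Ties are allowed, in which case some intervals are single points. The model of \cite{BHW2026} is the case where $[a,b]=[0,1]$ and $X_{m+1}$ is uniform on the selected interval. We call it the {\sl uniform model}.

For $\bi=(i_1,\ldots,i_k)$ and $\bt\in\BR^k$, write
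\[
H_{\bi}(\bt)=\P(X_{i_1}\le t_1,\ldots,X_{i_k}\le t_k).
\]

\begin{theorem}\label{th:main}
Every sequence satisfying \eqref{eq:hill} is asymptotically exchangeable. Moreover, if $H_k$ is the distribution function of the first $k$ terms of the limit sequence, then
\begin{equation}\label{eq:rate}
\sup_{\bt\in\BR^k}|H_{\bi}(\bt)-H_k(\bt)|\le\frac{k}{m+1}
\end{equation}
for all $m\ge n$ and all distinct $i_1,\ldots,i_k>m$.
\end{theorem}

Fix $m\ge n$ and give the interval $I^m_j$ the color $j$. Each later point cuts its selected interval in two, and we let both pieces keep the color. For $i>m$, let $C_i$ be the color of the interval selected for $X_i$, so that $X_i\in I^m_{C_i}$. We need the following familiar property of the P\'olya urn.

\begin{lemma}\label{lem:urn}
Given $\G_m$, the sequence $(C_i)_{i>m}$ is exchangeable and each $C_i$ is uniform on $\{0,\ldots,m\}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:urn}]
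At time $m$ there is one interval of each color. Each step selects an interval uniformly and replaces it by two of the same color. Therefore
\[
\P(C_{m+1}=c_{m+1},\ldots,C_N=c_N\mid\G_m)=\frac{n_0!\cdots n_m!}{(m+1)(m+2)\cdots N},
\]
where $n_j$ is the number of the $c_i$ equal to $j$. This does not depend on the order of the $c_i$, and $C_{m+1}=J_{m+1}$ is uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $K(t)$ be the number of $X_1,\ldots,X_m$ which are at most $t$. The interval $I^m_j$ lies in $(-\infty,t]$ if $j<K(t)$, and in $(t,\infty)$ if $j>K(t)$. Hence, for $i>m$,
\begin{equation}\label{eq:sandwich}
\{C_i<K(t)\}\subseteq\{X_i\le t\}\subseteq\{C_i\le K(t)\}.
\end{equation}
Take distinct $i_1,\ldots,i_k>m$. Since $K$ is $\G_m$-measurable, Lemma \ref{lem:urn} shows that $\P(C_i=K(t))=1/(m+1)$ and that
\[
L_m(\bt)=\P\big(C_{i_1}<K(t_1),\ldots,C_{i_k}<K(t_k)\big)
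\]
does not depend on $\bi$. By \eqref{eq:sandwich} and the union bound,
\begin{equation}\label{eq:key}
L_m(\bt)\le H_{\bi}(\bt)\le L_m(\bt)+\frac{k}{m+1}.
\end{equation}
So any two such functions $H_{\bi}$ differ by at most $k/(m+1)$ everywhere. As $m$ is arbitrary, the sequence $H_{(N+1,\ldots,N+k)}$ is uniformly Cauchy. It converges uniformly to a distribution function $H_k$, and \eqref{eq:rate} follows on comparing $H_{\bi}$ with this sequence.

The bound \eqref{eq:rate} holds for every ordering of the indices and every $m$, so $H_k$ is symmetric. By uniform convergence, $H_{k+1}(\bt,\infty)=H_k(\bt)$. Kolmogorov's theorem thus gives an exchangeable sequence $(Z_i)$ with distribution functions $H_k$, and by \eqref{eq:rate} it is the limit in distribution of $(X_{m+1},X_{m+2},\ldots)$.
\end{proof}

The proof of the main theorem is now complete. The original argument also yields almost sure weak convergence of the empirical and predictive distributions. The inclusions \eqref{eq:sandwich} give this as well, and with uniform convergence. Let $F_N$ be the empirical distribution function of $X_{1:N}$, and let $P_N$ be the conditional distribution function of $X_{N+1}$ given $\G_N$.

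\begin{proposition}\label{prop:as}
Almost surely, $F_N$ and $P_N$ converge uniformly to the same random distribution function $F_\infty$. Its law is the de Finetti measure of $(Z_i)$.
\end{proposition}

\begin{proof}
Fix $m$, and let $w_{N,j}$ be the proportion of the $N+1$ intervals at time $N\ge m$ which have color $j$. Taking $i=N+1$ in \eqref{eq:sandwich} gives, almost surely for all $t$,
\begin{equation}\label{eq:pred}
\sum_{j<K(t)}w_{N,j}\le P_N(t)\le\sum_{j\le K(t)}w_{N,j}.
\end{equation}
The case $m=N$ shows that $|P_N-F_N|\le1/(N+1)$.

The proportions in a P\'olya urn started with one ball of each color converge almost surely to a Dirichlet$(1,\ldots,1)$ vector \citep{Blackwell1973}. Call it $(w_0,\ldots,w_m)$. By \eqref{eq:pred},
\[
\Delta=\limsup_{N,N'\to\infty}\,\sup_t|P_N(t)-P_{N'}(t)|\le\max_j w_j,
\]
so that $\E\Delta^2\le\sum_j\E w_j^2=2/(m+2)$. Since $\Delta$ does not depend on $m$, it vanishes almost surely. This gives the uniform limit $F_\infty$.

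Finally, $\E\prod_{r=1}^kF_N(t_r)$ is the average of $H_{\bi}(\bt)$ over $\bi\in\{1,\ldots,N\}^k$. For each $m$, the proportion of these $\bi$ with distinct entries exceeding $m$ tends to one. By \eqref{eq:rate} and bounded convergence, $\E\prod_{r=1}^kF_\infty(t_r)=H_k(\bt)$.
\end{proof}

\section{Bivariate and multivariate extensions}

\cite{BHW2026} also join $d$ copies of the uniform model by a Gaussian copula. We give a short proof of asymptotic exchangeability for this construction, for all $d\ge2$ at once. Unlike Theorem \ref{th:main}, it uses martingales, which are needed for the correlations.

Let the data lie in $[0,1]^d$, and let $P_{m,h}$ be the predictive distribution function of the uniform model for coordinate $h$. Let $S_n$ be a fixed positive semidefinite matrix with positive diagonal. In the original construction it is the second moment matrix of the normal scores of the data. For $m\ge n$, put
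\[
D_m={\rm diag}\big(S_{m,11}^{1/2},\ldots,S_{m,dd}^{1/2}\big),\qquad R_m=D_m^{-1}S_mD_m^{-1}.
\]
Given the past $\G_m$, draw $\xi_{m+1}\sim N(0,R_m)$ and define $\bX_{m+1}$ by
\[
X_{m+1,h}=P_{m,h}^{-1}\big(\Phi(\xi_{m+1,h})\big),\qquad h=1,\ldots,d,
\]
where $\Phi$ is the standard normal distribution function. For each $h$, the variables $(\xi_{m,h})_{m>n}$ are independent standard normals.

\begin{definition}
Models A and B are given respectively by the updates
\[
S_{m+1}=\frac{mS_m+D_m\xi_{m+1}\xi_{m+1}^TD_m}{m+1}
\quad\mbox{and}\quad
S_{m+1}=\frac{mS_m+\xi_{m+1}\xi_{m+1}^T}{m+1}.
\]
\end{definition}

Both updates keep $S_m$ positive semidefinite with positive diagonal.

\begin{proposition}\label{prop:R}
In both models $S_m$ converges almost surely to a matrix with positive diagonal. Hence $R_m$ converges almost surely to a correlation matrix $R_\infty$.
\end{proposition}

\begin{proof}
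In model A, $S_m$ is a martingale, as noted by \cite{BHW2026}. So for each fixed vector $v$ the nonnegative martingale $v^TS_mv$ converges, and by polarization $S_m$ converges. Also,
\[
S_{m,hh}=S_{n,hh}\prod_{\ell=n+1}^m(1+e_\ell),\qquad e_\ell=\frac{\xi_{\ell,h}^2-1}{\ell}>-1.
\]
The $e_\ell$ are independent and centered with summable variances, so $\sum e_\ell$ and $\sum e_\ell^2$ converge almost surely. Hence $\sum\log(1+e_\ell)$ converges, and the product has a positive limit.

In model B, $mS_{m,hh}=nS_{n,hh}+\sum_{\ell=n+1}^m\xi_{\ell,h}^2$. Thus $S_{m,hh}\to1$ almost surely, and $\E|S_{m,hh}-1|=O(m^{-1/2})$. Write
\[
S_{m+1}-S_m=\frac{\xi_{m+1}\xi_{m+1}^T-R_m}{m+1}+\frac{R_m-S_m}{m+1}.
\]
The entries of the first term are martingale differences with variances at most $2/(m+1)^2$, so their sums converge almost surely. For the second term,
\[
|R_{m,gh}-S_{m,gh}|\le\big|1-\sqrt{S_{m,gg}S_{m,hh}}\big|\le|1-S_{m,gg}|+|1-S_{m,hh}|,
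\]
because $|R_{m,gh}|\le1$ and a geometric mean lies between its arguments. Its entries therefore have expected absolute value $O(m^{-3/2})$, and are almost surely absolutely summable.
\end{proof}

\begin{theorem}\label{th:multi}
In both models the sequence $(\bX_m)$ is asymptotically exchangeable.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:multi}]
Coordinate $h$ satisfies \eqref{eq:hill} with $J_{m+1}=\lfloor(m+1)\Phi(\xi_{m+1,h})\rfloor$. By Proposition \ref{prop:as}, $P_{m,h}$ converges uniformly, almost surely, to some $F_{\infty,h}$. The conditional distribution function of $\bX_{m+1}$ given $\G_m$ is
\[
Q_m(\bt)=\Psi_{R_m}\big(P_{m,1}(t_1),\ldots,P_{m,d}(t_d)\big),
\]
where $\Psi_R$ is the Gaussian copula with correlation matrix $R$. Now $\Psi_R(u)$ is Lipschitz in $u$, uniformly in $R$. It is also continuous in $R$, singular matrices included, because $N(0,R)$ is weakly continuous in $R$ and has continuous marginals. By Proposition \ref{prop:R}, $Q_m$ almost surely converges pointwise to the random distribution function
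\[
Q(\bt)=\Psi_{R_\infty}\big(F_{\infty,1}(t_1),\ldots,F_{\infty,d}(t_d)\big).
\]

We finish with the standard argument behind Lemma 8.2 of \cite{Aldous85}. For $r=k,k-1,\ldots,1$ in turn, condition on $\G_{m+r-1}$ and replace the indicator of $\{\bX_{m+r}\le\bt_r\}$ by $Q_m(\bt_r)$. This gives
\begin{multline*}
\Big|\P(\bX_{m+1}\le\bt_1,\ldots,\bX_{m+k}\le\bt_k)-\E\prod_{r=1}^kQ_m(\bt_r)\Big|\\
\le\sum_{r=1}^k\E|Q_{m+r-1}(\bt_r)-Q_m(\bt_r)|.
\end{multline*}
By bounded convergence, the probability on the left tends to $\E\prod_rQ(\bt_r)$. These limits are the distribution functions of a sequence which, given $Q$, is i.i.d.\ from $Q$.
\end{proof}

\section{Illustrations}

We show what the urn says about two posterior distributions in the uniform model.

\subsection{The distribution function}

Suppose the data are distinct points of $(0,1)$, and take $m=n$. Almost surely no later point equals a data value, so for $i>n$ we have $X_i\le x_{(j)}$ exactly when $C_i<j$. By Proposition \ref{prop:as},
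\[
F_\infty(x_{(j)})=w_0+\cdots+w_{j-1}\sim{\rm Beta}(j,n+1-j).
\]
The posterior masses of the $n+1$ intervals are thus the uniform Dirichlet weights traditionally associated with Hill's rule.

\subsection{The mean}

Let $\theta$ be the mean of $F_\infty$, which is the limit of the sample means. For any $m\ge n$, the relation $X_i\in I^m_{C_i}$ gives
\[
\sum_{j=0}^mw_jX^m_{(j)}\le\theta\le\sum_{j=0}^mw_jX^m_{(j+1)}.
\]
The law of the colors given $\G_m$ does not depend on the past, so the weights are independent of $\G_m$. The interval lengths sum to one, so the two bounds differ by $1/(m+1)$ in expectation. A simulation can therefore be stopped at time $m$ and finished with a single Dirichlet draw, with expected error at most $1/(m+1)$.

\section{Discussion}

The original proof could be shortened by noting that $mF_m(t)/(m+1)$ is a bounded submartingale. That route would still need the martingale convergence theorem, the construction of a random limit measure and Aldous's lemma. Inequality \eqref{eq:key} replaces all three, since it gives the existence of the limit and its symmetry together.

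The proof never uses the lengths of the intervals or the position of a point within its interval. Unbounded data therefore need no transformation to $[0,1]$, and the rule for placing points may depend on the past in any way. Equal probabilities for the intervals are enough for asymptotic exchangeability.

\end{document}
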